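# Fast Classification Rates for Gaussian Generative Models by Random Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification with two Gaussian classes that share a covariance matrix and have a sparse Bayes discriminant. Li, Prasad and Ravikumar showed that $\ell_1$-regularized logistic regression has excess classification error $O\left(\frac{s\log p}{n}\right)$ in this model, where $s$ is the sparsity, $p$ the dimension and $n$ the sample size. We give a short, self-contained proof of their theorem. It applies Markov's inequality to likelihood ratios on a grid centered at the Bayes parameter, and reaches all other parameters by random rounding. It needs no restricted eigenvalue theorem, cone condition, localization or empirical process theory. The bound holds for every sample size, with an exponential tail.

## 1 Introduction

We are concerned with predicting a binary label from $p$ covariates that are Gaussian within each class, with a common covariance matrix. The optimal classifier is then linear, but its plug-in estimate can be no better than guessing when $p\gg n$ [5]. Cai and Liu [6] showed that consistency is possible if the optimal discriminant has few non-zero entries, say $s$. Li, Prasad and Ravikumar [11, Theorem 2] then proved that $\ell_1$-regularized logistic regression has excess error $O\left(\frac{s\log p}{n}\right)$. Cai and Zhang [7] later showed that this order is minimax when $\log p\asymp\log(p/s)$.

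The proof in [11] has two parts. The first bounds the excess error by the squared parameter error, and is a calculus exercise. The second bounds the parameter error, and contains the difficulty: the empirical loss must be controlled in all relevant directions at once, with only about $s\log p$ samples. For this, [11] appeals to the restricted strong convexity theory of Negahban et al. [12]. The shortest alternative we know is the method of van de Geer [16], which combines localization by convexity with symmetrization, contraction and concentration inequalities.

A more elementary way to analyze penalized likelihood comes from the minimum description length literature. Barron and Cover [3] treat a countable family of parameters with a weighted union bound. Barron, Huang, Li and Luo [4] and Chatterjee and Barron [8] extend this to the $\ell_1$ penalty by moving each parameter at random to a grid. Evaluated at the true parameter $\theta^*$, their bounds give the slow rate $\|\theta^*\|_1\sqrt{\log p/n}$.

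In this paper we show that two changes make this method give the fast rate. First, we center the grid at $\theta^*$, which is allowed because the grid appears only in the analysis. Second, we measure errors by the truncated norm
$$\rho(v)=\min(\|v\|_2,1).$$
The likelihood, the rounding step and the penalty can each be compared with $\rho$ on the whole parameter space. We therefore never have to show first that the estimator lies in a cone or a small ball. No result from the cited papers is used in the proofs.

## 2 Problem Setup

Let $Y\in\{0,1\}$ have $\Pr[Y=y]=\pi_y$, and given $Y=y$ let $X\sim\mathcal N(\mu_y,\Sigma)$ in $\mathbb R^p$. We observe $n$ independent copies $(X^{(i)},Y^{(i)})$. To absorb the intercept, put $d=p+1$ and $Z=(X,1)\in\mathbb R^d$.

A parameter $\theta=(w,b)\in\mathbb R^d$ defines the classifier $\mathbf 1(\theta^TZ>0)$, and $R(\theta)$ denotes its probability of error. Given $Y=y$, the score $\theta^TZ$ is normal with mean and variance
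$$m_y(\theta)=w^T\mu_y+b,\qquad q(\theta)=w^T\Sigma w. \tag{1}$$

Write $\sigma(a)=1/(1+e^{-a})$. Bayes' rule gives $\Pr[Y=1\mid X]=\sigma(\theta^{*T}Z)$, where $\theta^*=(w^*,b^*)$ and
$$w^*=\Sigma^{-1}(\mu_1-\mu_0),\qquad b^*=-\tfrac12w^{*T}(\mu_1+\mu_0)+\log\frac{\pi_1}{\pi_0}. \tag{2}$$
Thus $\theta^*$ defines the Bayes classifier, and $R^*=R(\theta^*)$ is the minimum of $R$.

### 2.1 Assumptions

We use the assumptions of [11]. For fixed positive numbers $B_\mu,B_{\min},B_{\max},B_s,\delta_0$:

- $\|\mu_0\|_2,\|\mu_1\|_2\le B_\mu$;
- the eigenvalues of $\Sigma$ lie in $[B_{\min},B_{\max}]$;
- $q(\theta^*)=(\mu_1-\mu_0)^T\Sigma^{-1}(\mu_1-\mu_0)\ge B_s$;
- $\pi_0,\pi_1\ge\delta_0$. (The case written out in [11] is $\pi_0=\pi_1=\frac12$.)

A *constant* is a positive number depending only on these five quantities. By (2), $\|\theta^*\|_2\le M$ for a constant $M\ge1$. We also fix the constant
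$$K=1+8B_\mu^2+16B_{\max}.$$

#### 2.1.1 Sparsity Assumption

The vector $w^*$ has at most $s$ non-zero entries, where $s\ge1$. Hence $\theta^*$ has at most $s+1$.

## 3 Classifiers with Linear Discriminants

We begin with the passage from parameter error to classification error, which is Theorem 1 of [11]. The linear term, which [11] cancels by an explicit expansion, vanishes simply because $\theta^*$ minimizes $R$.

**Theorem 1.** *There is a constant $C_1$ such that $R(\theta^*+v)-R^*\le C_1\rho(v)^2$ for all $v\in\mathbb R^d$.*

*Proof.* Fix a unit vector $u$ and let $r(x)=R(\theta^*+xu)$. Along this line, $m_0,m_1,q$ are polynomials in $x$ of degree at most two, with coefficients bounded in absolute value by a constant. Since $q(\theta^*)\ge B_s$, there is a constant $x_0\le1$ such that $q\ge B_s/2$ for $|x|\le x_0$. On this interval (1) gives
$$r=\pi_0\,\Phi(m_0/\sqrt q)+\pi_1\,\Phi(-m_1/\sqrt q),$$
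where $\Phi$ is the standard normal distribution function. By the chain rule, $|r''|\le H$ there, for a constant $H$.

As $r$ is minimized at $0$, we have $r'(0)=0$, so $r(x)-r(0)\le Hx^2/2$ for $|x|\le x_0$. For $|x|>x_0$ we have $r(x)-r(0)\le1\le\min(|x|,1)^2/x_0^2$. $\square$

## 4 Logistic Regression Classifier

Let $\psi(a)=\log(1+e^a)$, so that $\psi''=\sigma'\le\frac14$. The estimator of [11] is
$$\hat\theta\in\arg\min_{\theta\in\mathbb R^d}\big\{L_n(\theta)+\lambda\|\theta\|_1\big\},\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\Big(\psi(\theta^TZ^{(i)})-Y^{(i)}\theta^TZ^{(i)}\Big). \tag{3}$$
Here $L_n$ is the average negative log-likelihood of the labels given the covariates. (The sign of its linear term is misprinted in [11, eq. (10)].) The penalty includes the intercept. A minimizer exists for $\lambda>0$ because $L_n$ is continuous and non-negative.

### 4.1 Analysis

Write $D(v)=L_n(\theta^*+v)-L_n(\theta^*)$. We bound $D(v)$ from below for one fixed $v$, then for all $v$ at once, and finally substitute $v=\hat\theta-\theta^*$.

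**Lemma 1.** *There is a constant $\kappa\le1$ such that, for every fixed $v\in\mathbb R^d$,*
$$\mathbb E\,e^{-nD(v)/2}\le e^{-n\kappa\rho(v)^2}.$$

*Proof.* Let $U=\theta^{*T}Z$, and define the label probabilities $P_1^*=1-P_0^*=\sigma(U)$ and $P_1=1-P_0=\sigma(U+v^TZ)$. Then $e^{-nD(v)/2}$ is a product of $n$ independent copies of $\sqrt{P_Y/P_Y^*}$. Conditioning on $X$, and using $|a-a'|\le2|\sqrt a-\sqrt{a'}|$ on $[0,1]$, we get
$$\mathbb E\sqrt{P_Y/P^*_Y}=\mathbb E\sum_y\sqrt{P_yP_y^*}=1-\frac12\,\mathbb E\sum_y\Big(\sqrt{P_y}-\sqrt{P_y^*}\Big)^2\le1-\frac14\,\mathbb E(P_1-P_1^*)^2 .$$
Since $1-a\le e^{-a}$, it suffices to show that $\mathbb E(P_1-P_1^*)^2\ge4\kappa\rho(v)^2$.

Write $v=(w,b)$ and $A=1+(1+B_\mu)/\sqrt{B_{\min}}$. For either value of $y$,
$$\|v\|_2\le\|w\|_2+|b|\le(1+B_\mu)\|w\|_2+|m_y(v)|\le A\big(\sqrt{q(v)}+|m_y(v)|\big).$$
A $\mathcal N(m,q)$ variable has absolute value at least $\sqrt q+|m|$ with probability at least $\Phi(-1)>\frac17$. Hence $\Pr\big[|v^TZ|\ge\|v\|_2/A\big]\ge\frac17$. By (1), $\mathbb EU^2$ is at most a constant, so $\Pr[|U|>T]\le\frac1{14}$ for a constant $T$.

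With probability at least $\frac1{14}$, therefore, both $|U|\le T$ and $|v^TZ|\ge\rho(v)/A$. The function $\sigma$ is increasing, with slope at least $\sigma'(T+1)$ on $[-T-1,T+1]$, and $\rho(v)/A\le1$. So on this event $|P_1-P_1^*|\ge\sigma'(T+1)\rho(v)/A$. We may take $\kappa=\sigma'(T+1)^2/(56A^2)$. $\square$

The next lemma makes the bound uniform in $v$, at the price of a term $\lambda\|v\|_1$. Its weights and its rounding follow [4, 8].

**Lemma 2.** *Let $\lambda\ge\sqrt{K\log d/n}$ and $t>0$. With probability at least $1-e^{-t}-pe^{-n}$,*
$$\kappa\rho(v)^2\le D(v)+\lambda\|v\|_1+20\lambda^2+\frac{2t}n\qquad\text{for all }v\in\mathbb R^d. \tag{4}$$

*Proof.* We obtain two events from Markov's inequality, and show that (4) holds on their intersection.

*The columns.* For $j\le p$ we have $X_j=\mu_{Y,j}+\sqrt{\Sigma_{jj}}\,g$ with $g$ standard normal. Thus $2X_j^2/K\le\frac12+\frac14g^2$, and $\mathbb Ee^{2X_j^2/K}\le\sqrt{2e}<e$. Markov's inequality gives $\Pr\big[\sum_i(X_j^{(i)})^2>Kn\big]\le e^{-2n}e^n$. Since also $Z_d=1\le K$, with probability at least $1-pe^{-n}$ we have
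$$\frac1n\sum_{i=1}^n(Z_j^{(i)})^2\le K\qquad\text{for all }j\le d. \tag{5}$$

*The grid.* Let $\varepsilon=4\lambda/K$ and $G=\varepsilon\mathbb Z^d$. By Lemma 1,
$$\mathbb E\sum_{v\in G}d^{-\|v\|_1/\varepsilon}\,e^{n\kappa\rho(v)^2-nD(v)/2}\le\sum_{v\in G}d^{-\|v\|_1/\varepsilon}=\Big(1+\frac2{d-1}\Big)^d\le e^4 .$$
With probability at least $1-e^{-t}$, the random sum on the left is at most $e^{t+4}$, and then so is each of its terms. Take logarithms and note that $\frac{2\log d}{n\varepsilon}=\frac{K\log d}{2n\lambda}\le\frac\lambda2$. This gives
$$2\kappa\rho(v)^2\le D(v)+\frac\lambda2\|v\|_1+\frac{2(t+4)}n\qquad\text{for all }v\in G. \tag{6}$$

*Rounding.* Fix a sample satisfying (5) and (6), and any $v\in\mathbb R^d$. Write $v_j=\varepsilon(k_j+f_j)$ with $k_j\in\mathbb Z$ and $0\le f_j<1$. Independently for each $j$, let $V_j=\varepsilon(k_j+1)$ with probability $f_j$, and $V_j=\varepsilon k_j$ otherwise. For the rest of the proof, expectations are over $V\in G$ only. We have
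$$\mathbb EV=v,\qquad\mathbb E\|V\|_1=\|v\|_1,\qquad\operatorname{Var}V_j=\varepsilon^2f_j(1-f_j)\le\min\big(\varepsilon|v_j|,\ \varepsilon^2/4\big).$$
The second identity holds because $V_j$ and $v_j$ never have opposite signs. The variance bound uses $|v_j|\ge\varepsilon\min(f_j,1-f_j)$.

Expand $D(V)$ around $v$. The linear term has mean zero and $\psi''\le\frac14$, so independence of the coordinates and (5) give
$$\mathbb ED(V)-D(v)\le\frac1{8n}\sum_{i=1}^n\mathbb E\big((V-v)^TZ^{(i)}\big)^2\le\frac K8\sum_{j=1}^d\operatorname{Var}V_j\le\frac\lambda2\|v\|_1. \tag{7}$$

Next choose a unit vector $u$ with $u^Tv=\|v\|_2$, and put $\xi=u^T(v-V)$. Then $\|v\|_2\le\|V\|_2+|\xi|$, so $\rho(v)\le\rho(V)+|\xi|$. As $\mathbb E\xi^2=\sum_ju_j^2\operatorname{Var}V_j\le\varepsilon^2/4$,
$$\rho(v)^2\le2\,\mathbb E\rho(V)^2+\varepsilon^2/2. \tag{8}$$

Apply (6) to $V$, take expectations, and use (7) and (8):
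$$\kappa\rho(v)^2\le D(v)+\lambda\|v\|_1+\frac{\kappa\varepsilon^2}2+\frac8n+\frac{2t}n .$$
Finally, $\kappa\varepsilon^2/2\le8\lambda^2$ and $8/n\le8\lambda^2/\log2\le12\lambda^2$. $\square$

We can now prove the fast rate. The penalty cancels the term $\lambda\|v\|_1$ outside the support of $\theta^*$, and this is the only place where sparsity enters.

**Theorem 2.** *There is a constant $C_2$ with the following property. For any $n\ge1$, $t>0$ and $\lambda\ge\sqrt{K\log(p+1)/n}$, with probability at least $1-2e^{-t}$ every minimizer $\hat\theta$ in (3) satisfies*
$$R(\hat\theta)-R^*\le C_1\,\rho(\hat\theta-\theta^*)^2\le C_1C_2\Big(s\lambda^2+\frac tn\Big). \tag{9}$$
*In particular, let $p\ge2$, fix any $c_0\ge\sqrt{2K}$ and $c_1>0$, and set $\lambda=c_0\sqrt{\log p/n}$. Then with probability at least $1-2p^{-c_1}$,*
$$R(\hat\theta)-R^*\le C_1C_2(c_0^2+c_1)\,\frac{s\log p}n. \tag{10}$$

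*Proof.* The first inequality in (9) is Theorem 1. If $n<t+\log p$, then $s\lambda^2+t/n>1$, and the second holds for any $C_2\ge1$. Otherwise $pe^{-n}\le e^{-t}$, so (4) holds with probability at least $1-2e^{-t}$.

On that event put $v=\hat\theta-\theta^*$. Comparing the objective at $\hat\theta$ and at $\theta^*$ gives $D(v)\le\lambda\|\theta^*\|_1-\lambda\|\theta^*+v\|_1$. For real $a,x$ we have $|a|+|x|-|a+x|\le2\min(|a|,|x|)$. Therefore
$$\begin{aligned}
D(v)+\lambda\|v\|_1&\le2\lambda\sum_j\min(|\theta_j^*|,|v_j|)\le2\lambda\sqrt{s+1}\,\min(\|\theta^*\|_2,\|v\|_2)\\
&\le2M\lambda\sqrt{s+1}\,\rho(v)\le\frac\kappa2\rho(v)^2+\frac{2M^2(s+1)\lambda^2}\kappa .
\end{aligned}\tag{11}$$
The second step is the Cauchy–Schwarz inequality on the at most $s+1$ non-zero terms. Substituting (11) into (4) yields
$$\frac\kappa2\rho(v)^2\le\frac{2M^2(s+1)\lambda^2}\kappa+20\lambda^2+\frac{2t}n,$$
which proves (9). For (10), use $\log(p+1)\le2\log p$ and take $t=c_1\log p$. $\square$

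Inequality (10) is Theorem 2 of [11], without the term $n^{-c_2}$ in the failure probability. Their parameter bound [11, Lemma 2] also follows. Once $n$ exceeds a sufficiently large multiple of $s\log p$, (9) forces $\rho(\hat\theta-\theta^*)<1$, and then $\|\hat\theta-\theta^*\|_2^2=O\left(\frac{s\log p}n\right)$.

## 5 Other Analyses of Regularized Likelihood

In this section we compare the proof with earlier arguments and identify what is borrowed from them.

**Restricted strong convexity [11, 12].** This route bounds the gradient of $L_n$ at $\theta^*$, deduces that the error lies in a cone, and proves that $L_n$ is curved on that cone. The curvature theorem uses truncation, concentration, symmetrization, the Ledoux–Talagrand contraction inequality and peeling. The proof in [11] also invokes a Gaussian-width restricted eigenvalue bound of the kind in [2], and it needs both results extended to non-centered covariates. Lemmas 1 and 2 and inequality (11) replace all of this.

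**Lipschitz losses [16, 1, 9].** This route needs curvature only for the population loss, an estimate comparable to the second half of our Lemma 1. Restricting to a bounded range of $U$, as we do there, is standard [9, 12]. One then has to localize the estimator by convexity and bound the supremum of an empirical process over the local set. In [16] that bound rests on three external theorems: symmetrization, contraction and Bousquet's inequality. Here the corresponding work is a geometric series and the variance calculations (7) and (8), and there is no localization step.

**Minimum description length [3, 4, 8, 10].** These works are the closest in method. The square root of the likelihood ratio, grid weights that decay exponentially in the $\ell_1$ norm, and unbiased rounding followed by a second-order expansion all appear in [8, Section II], which builds on [3, 4]. Kawakita and Takeuchi [10] extend that theory to the Lasso with random design. Random discretization goes back to Maurey [14], and has also been used to prove restricted eigenvalue bounds [13, 15].

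What we add to this method is the centering of the grid at $\theta^*$ and the use of $\rho$ in Lemma 1, (8) and (11). The centering replaces the cost $\lambda\|\theta^*\|_1$ by $2\lambda\sum_j\min(|\theta_j^*|,|v_j|)$, which shrinks with the error and so gives the fast rate. This cost, like the Hellinger distance in Lemma 1, stays bounded as $v$ grows. The two can therefore be compared directly for every $v$.

## References

[1] P. Alquier, V. Cottet and G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Annals of Statistics*, 2019. arXiv:1702.01402.

[2] A. Banerjee, S. Chen, F. Fazayeli and V. Sivakumar. Estimation with norm regularization. *NIPS*, 2014. arXiv:1505.02294.

[3] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

[4] A. R. Barron, C. Huang, J. Q. Li and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift for Jorma Rissanen*, Tampere, 2008.

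[5] P. J. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli*, 2004.

[6] T. Cai and W. Liu. A direct estimation approach to sparse linear discriminant analysis. *Journal of the American Statistical Association*, 2011. arXiv:1107.3442.

[7] T. T. Cai and L. Zhang. High-dimensional linear discriminant analysis: optimality, adaptive algorithm, and missing data. *Journal of the Royal Statistical Society B*, 2019. arXiv:1804.03018.

[8] S. Chatterjee and A. Barron. Information theoretic validity of penalized likelihood. 2014. arXiv:1401.6714.

[9] G. Chinot, G. Lecué and M. Lerasle. Robust statistical learning with Lipschitz and convex loss functions. *Probability Theory and Related Fields*, 2020. arXiv:1810.01090.

[10] M. Kawakita and J. Takeuchi. Minimum description length principle in supervised learning with application to lasso. 2016. arXiv:1607.02914.

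[11] T. Li, A. Prasad and P. Ravikumar. Fast classification rates for high-dimensional Gaussian generative models. *NIPS*, 2015.

[12] S. N. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 2012, and the longer technical report. arXiv:1010.2731.

[13] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 2016.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[15] M. Rudelson and S. Zhou. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 2013.

[16] S. A. van de Geer. High-dimensional generalized linear models and the lasso. *Annals of Statistics*, 2008. arXiv:0804.0703.
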